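\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gal}{Gal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Minimal number fields for exact semidefinite programming]{Minimal number fields\\ for exact semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
To round a numerical solution of a semidefinite program to an exact one, one has to choose a number field. We ask how many choices can work. We show that a convex set in $\R^n$ without rational points has points over at most $n(n+1)/2$ quadratic fields. This bound is sharp, and we determine the collections of fields that attain it. For a rational semidefinite program with blocks of sizes $m_i$ we obtain the bound $\sum_i \binom{m_i}{2}$. For every fixed $D$, we show that the largest possible number of minimal fields of degree $D$ has order $n^{2\Omega(D)}$, where $\Omega(D)$ is the number of prime factors of $D$, counted with multiplicity. We also prove that choosing the field is hard: unless $\mathsf{FPT}=\mathsf{W[P]}$, an exact solution cannot be found in time polynomial in the sizes of the program and of its smallest exact solution.
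\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the number fields over which a semidefinite program has a solution. The motivation comes from sharp bounds for packing problems. Such a bound is proved by a solution on the boundary of the positive semidefinite cone, so the output of a solver has to be replaced by exact algebraic numbers. Dostert, de Laat, and Moustrou \cite{DLM} give a procedure for this, which they use to prove uniqueness of the optimal $\pi/3$-code on the hemisphere in $\R^8$. Like the earlier method of Monniaux and Corbineau \cite{MC}, it detects kernels with the LLL algorithm. It rounds to $\Q$ or to a quadratic field $\Q(\sqrt{\ell})$, and in the applications $\ell$ is read off from the program and from a candidate optimal configuration.

In general there is no such hint. The optimal solution of a rational semidefinite program can have large degree \cite{NRS}, and a rational polynomial that is a sum of squares need not have a rational positive semidefinite Gram matrix \cite{Sch}. Safey El Din and Zhi \cite{SZ} give an algorithm that decides whether a convex semialgebraic set has a rational point. Cohn, de Laat, and Leijenhorst \cite{CLL} round to general number fields, and give a heuristic for recognizing a field over which the optimal face is defined. Kolmogorov, Naldi, and Zapata \cite{KNZ} point out that $\ell$ is assumed to be known in \cite{DLM}, and they avoid the choice by passing to a polynomial system. Each of these methods looks for a single exact solution. The collection of all fields that contain one does not seem to have been studied.

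\medskip

We therefore ask the following question: If rounding to $\Q$ is impossible, for how many quadratic fields can it be possible? More generally, call a number field $K \subseteq \R$ \emph{minimal} for a set $S \subseteq \R^n$ if $S$ has a point over $K$, meaning a point in $K^n$, and has no point over a proper subfield of $K$. The number fields over which $S$ has a point are those that contain a minimal field. How many minimal fields of a given degree can there be?

For the circle $x^2+y^2=3$ there are infinitely many of degree two. For convex sets the answer is very different. We prove that a convex set in $\R^n$ has at most $\binom{n+1}{2}$ minimal quadratic fields, and that a rational semidefinite program with blocks of sizes $m_1,\ldots,m_l$ has at most $\sum_i\binom{m_i}{2}$; see Theorem~\ref{thm:quadratic}. These bounds do not depend on the number of constraints or on their coefficients. The first is sharp for every $n$, and when it is attained the fields have the form $\Q(\sqrt{d_id_j})$ with $0 \le i<j\le n$; see Theorem~\ref{thm:equality}. For each fixed $D \geq 2$, the largest possible number of minimal fields of degree $D$ is
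\[
\Theta\big(n^{2\Omega(D)}\big),
\]
where $\Omega(D)$ counts the prime factors of $D$ with multiplicity; see Theorem~\ref{thm:degreeD}. So there can be on the order of $n^4$ minimal quartic fields, but only on the order of $n^2$ minimal quintic fields. Theorem~\ref{thm:uniform} gives a bound that is uniform in $D$.

The main idea is to turn the question into a semidefinite problem on a Galois group. We put the Galois conjugates of a subspace in radial isotropic position, in the sense of Barthe \cite{Bar} and Forster \cite{For}. This gives a function from the group to the positive semidefinite matrices. Every field over which a new solution appears forces a large Fourier coefficient of this function, and Bessel's inequality limits the number of these. Isotropic position has been combined with second moment estimates before, by Forster for sign patterns and in \cite{DSW,KL} for incidence problems. We know of no earlier use for counting fields.

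\medskip

In Section~\ref{sec:applications} we return to semidefinite programs. We state what the bounds mean for the procedure of \cite{DLM}, and we show that the quadratic dependence on the block sizes is necessary. We then encode monotone circuits in the minimal fields of programs with $2\times 2$ blocks. This shows that, unless $\mathsf{FPT}=\mathsf{W[P]}$, no procedure that has to find the field by itself runs in time polynomial in the sizes of the program and of its smallest exact solution. These examples are general semidefinite programs, and we do not claim that they arise from packing problems.

\section{Galois conjugates in isotropic position}

\subsection{From solutions to invariant subspaces}

We treat two settings at the same time.
\begin{itemize}
\item[(C)] The set $S \subseteq \R^n$ is convex. Here we put $l=1$ and $m_1=n+1$.
\item[(S)] The set $S$ consists of the positive semidefinite block diagonal matrices $X=\mathrm{diag}(X_1,\ldots,X_l)$, with $X_i$ of size $m_i$, that satisfy a system of linear equations with rational coefficients and rational right-hand sides.
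\end{itemize}
In setting (S) we assume $0 \notin S$, since otherwise $\Q$ is the only minimal field. We write
\[
N=\sum_{i=1}^l m_i \quad\text{and}\quad w=\sum_{i=1}^l (m_i-1)^2,
\]
so that $w=n^2$ in setting (C). Minimal fields are counted as subfields of $\R$, and not up to isomorphism.

To bound the number of minimal fields, it suffices to bound the number of those contained in an arbitrary finite Galois extension $L \subseteq \C$ of $\Q$. We fix such an extension and let $G=\Gal(L/\Q)$ act on $L^N$ coordinatewise. For an $L$-subspace $R$ and a subgroup $H \le G$, the largest $H$-invariant subspace of $R$ is
\[
R_H=\bigcap_{\sigma\in H}\sigma R.
\]
By Galois descent, a subspace is $H$-invariant if and only if it has a basis of vectors fixed by $H$.

In setting (C), let $\Fcal$ be the family of subspaces of $L^N$ spanned by vectors $(1,x)$ with $x \in S\cap L^n$. In setting (S), let $\Fcal$ be the family of column spaces in $L^N$ of the matrices in $S$ with entries in $L$. In both cases we include the zero space. The family $\Fcal$ is closed under sums; in setting (S) this holds because the column space of $(X+X')/2$ is the sum of those of $X$ and $X'$. Hence $\Fcal$ has a largest $H$-invariant member, which we denote by $W(H)$.

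\begin{lemma}\label{lem:points}
Let $K$ be a subfield of $L\cap\R$ and let $H=\Gal(L/K)$. Then $S$ has a point over $K$ if and only if $W(H)\neq 0$.
\end{lemma}

\begin{proof}
A point over $K$ gives a nonzero $H$-invariant member of $\Fcal$. Conversely, suppose $W(H) \neq 0$, and let $B$ be a matrix over $K$ whose columns form a basis of $W(H)$.

In setting (C), the space $W(H)$ is spanned by vectors $(1,x_j)$ with $x_j\in S$. Their real span is the real column space of $B$, so the affine hull of the $x_j$ is defined over $K$. The points over $K$ are dense in this affine hull, and so one of them lies in the convex hull of the $x_j$.

In setting (S), consider the real symmetric matrices $Y$ for which $BYB^{\sf T}$ is block diagonal and satisfies the linear equations. They form an affine space defined over $K$. It contains a positive definite matrix because $W(H) \in \Fcal$, and by density it contains a positive definite matrix over $K$.
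\end{proof}

By an \emph{$H$-pair} we mean a pair of subspaces $R \subsetneq V$ of $L^N$ in which $V$ is $H$-invariant. Its \emph{size} is the positive integer $e=\dim V-\dim R_H$. We say that the pair \emph{detects} a subgroup $J \le H$ if $R_J\neq R_H$. The next lemma reduces our question to one about pairs. It rests on a descent similar to the one used in \cite{SZ} to search for rational points.

\begin{lemma}\label{lem:descent}
For every $H \le G$ there is a finite list of $H$-pairs, each assigned to one of the $l$ blocks, such that
\begin{itemize}
\item[(i)] the sizes of the pairs assigned to block $i$ sum to at most $m_i$;
\item[(ii)] every subgroup $J\le H$ with $W(J)\neq W(H)$ is detected by one of the pairs.
\end{itemize}
In particular, the sizes satisfy $\sum\binom{e}{2}\le\sum_i\binom{m_i}{2}$ and $\sum (e-1)^2\le w$.
\end{lemma}

\begin{proof}
Set $V^0=L^N$. Given $V^j$, let $R^j$ be the largest member of $\Fcal$ contained in $V^j$, and set $V^{j+1}=(R^j)_H$. The chain $V^0\supseteq R^0\supseteq V^1\supseteq\cdots$ is eventually constant. Its final value is an $H$-invariant member of $\Fcal$, and hence lies in $W(H)$.

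Each space in the chain is the direct sum of its intersections with the blocks of $L^N=\bigoplus_i L^{m_i}$. Denote these intersections by $V^j_i$ and $R^j_i$, and assign to block $i$ the pairs $(R^j_i,V^j_i)$ with $R^j_i\neq V^j_i$. Such a pair has size $\dim V^j_i-\dim V^{j+1}_i$, which gives (i).

Suppose no pair detects $J$. Then $(R^j)_J=V^{j+1}$ for all $j$. If $W(J)\subseteq V^j$, then $W(J)\subseteq R^j$, and so $W(J)\subseteq (R^j)_J=V^{j+1}$. By induction $W(J)\subseteq W(H)$. The reverse inclusion holds because $J \le H$.
\end{proof}

\subsection{A matrix-valued function on the Galois group}

The following lemma is a special case of the theorem of Barthe \cite{Bar}; see also Forster \cite{For}. For completeness we include the standard proof.

\begin{lemma}\label{lem:isotropic}
Let $(y_\lambda)_{\lambda\in\Lambda}$ be a finite family of vectors spanning $\C^e$. Call $B \subseteq \Lambda$ a basis if $(y_\lambda)_{\lambda \in B}$ is a basis of $\C^e$, and suppose that all indices lie in the same number of bases. Then there is an invertible matrix $T$ such that the unit vectors $u_\lambda=Ty_\lambda/\|Ty_\lambda\|$ satisfy
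\[
\frac{1}{|\Lambda|}\sum_{\lambda\in\Lambda}u_\lambda u_\lambda^*=\frac1e I.
\]
\end{lemma}

\begin{proof}
For $t\in\R^\Lambda$ let $M(t)=\sum_\lambda \exp(t_\lambda)y_\lambda y_\lambda^*$, and let $c\in\R^\Lambda$ have all entries equal to $e/|\Lambda|$. By the Cauchy--Binet formula,
\[
\Phi(t):=\exp(-c\cdot t)\det M(t)=\sum_{B}\big|\det (y_\lambda)_{\lambda\in B}\big|^2\exp\big((1_B-c)\cdot t\big),
\]
where $B$ runs over the bases. By assumption the vectors $1_B-c$ sum to zero, so every nonzero $t$ in their span has a positive inner product with one of them. Thus $\Phi$ is coercive on this span. It is invariant under translations orthogonal to the span, and so it has a global minimum. At the minimum, differentiating $\log\Phi$ gives $\exp(t_\lambda)\,y_\lambda^*M(t)^{-1}y_\lambda=e/|\Lambda|$ for all $\lambda$. With $T=M(t)^{-1/2}$, the claim is now the identity $TM(t)T=I$.
\end{proof}

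Let $(R,V)$ be an $H$-pair of size $e$. Using a basis fixed by $H$ we identify $V/R_H$ with $L^e$, and we write $\tilde R\subsetneq L^e$ for the image of $R$. Then $\tilde R_H=0$, and the pair detects $J$ if and only if $\tilde R_J\neq0$. We write $Z_\C$ for the complex span of a subspace $Z \subseteq L^e$.

\begin{proposition}\label{prop:P}
There are an invertible complex matrix $U$ and Hermitian positive semidefinite $e \times e$ matrices $P_\sigma$, for $\sigma\in H$, such that
\[
\tr P_\sigma=1,\qquad \frac1{|H|}\sum_{\sigma\in H}P_\sigma=\frac1eI,\qquad \ker P_\sigma=U(\sigma\tilde R)_\C.
\]
\end{proposition}

\begin{proof}
Write $\tilde R=\{x : a_1^{\sf T}x=\cdots=a_k^{\sf T}x=0\}$ with $a_j \in L^e$. Choose complex numbers $z_1,\ldots,z_k$ that are algebraically independent over $L$, and set
\[
y_{\sigma,i}=\sum_{j=1}^k z_i^{\,j}\,\sigma a_j \qquad (\sigma\in H,\ 1\le i\le k).
\]
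The matrix $(z_i^{\,j})$ is invertible, so $(\sigma\tilde R)_\C$ is defined by the $k$ equations $y_{\sigma,i}^{\sf T}x=0$. Since $\tilde R_H=0$, the vectors $y_{\sigma,i}$ span $\C^e$.

The product of $H$ and the symmetric group on the $z_i$ acts on $L(z_1,\ldots,z_k)$ by field automorphisms, and $(\tau,\pi)$ maps $y_{\sigma,i}$ to $y_{\tau\sigma,\pi(i)}$. Field automorphisms preserve the nonvanishing of determinants. The group therefore permutes the bases while acting transitively on the indices, and Lemma~\ref{lem:isotropic} applies. Take
\[
P_\sigma=\frac1k\sum_{i=1}^k\overline{u_{\sigma,i}}\,u_{\sigma,i}^{\sf T}\quad\text{and}\quad U=(T^{\sf T})^{-1}.\qedhere
\]
\end{proof}

We equip the functions $f\colon H\to\C^{e\times e}$ with the Hilbert space norm given by $\|f\|^2=|H|^{-1}\sum_\sigma\tr(f(\sigma)f(\sigma)^*)$. The group $H$ acts unitarily on these functions by $(h\cdot f)(\sigma)=f(\sigma h)$, and
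\[
\Pi_Jf=\frac1{|J|}\sum_{h\in J}h\cdot f
\]
is the orthogonal projection onto the $J$-invariant functions. To the pair $(R,V)$ we associate the function
\[
\varphi(\sigma)=eP_\sigma-I.
\]

\begin{lemma}\label{lem:phi}
The function $\varphi$ has mean zero and satisfies $\|\varphi\|^2\le e(e-1)$. For all $J \le H$ and $\sigma \in H$,
\begin{equation}\label{eq:kernel}
\ker\big(I+\Pi_J\varphi(\sigma)\big)=U(\sigma\tilde R_J)_\C.
\end{equation}
If the pair detects $J$, then $e\ge2$ and $\|\Pi_J\varphi\|^2\ge e/(e-1)$.
\end{lemma}

\begin{proof}
The mean is zero by Proposition~\ref{prop:P}, and $\tr(\varphi(\sigma)^2)=e^2\tr(P_\sigma^2)-e\le e^2-e$. The matrix $I+\Pi_J\varphi(\sigma)$ is the average of the positive semidefinite matrices $eP_{\sigma h}$ with $h\in J$. Its kernel is the intersection of their kernels, which gives \eqref{eq:kernel}. If the pair detects $J$, then each $\Pi_J\varphi(\sigma)$ is a Hermitian matrix of trace zero with an eigenvalue $-1$. The other $e-1$ eigenvalues sum to $1$, so $e \geq 2$ and the squares of all eigenvalues sum to at least $1+1/(e-1)$.
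\end{proof}

\section{The number of minimal fields}

\subsection{Quadratic fields}

A subgroup of index two is the kernel of a character $\chi\colon H\to\{\pm1\}$. For such a subgroup the projection of $\varphi$ consists of a single Fourier coefficient, and we can improve the estimate of Lemma~\ref{lem:phi}.

\begin{proposition}\label{prop:index2}
An $H$-pair of size $e$ detects at most $\binom e2$ subgroups of index two.
\end{proposition}

\begin{proof}
Let $\Xcal$ be the set of characters of order two whose kernels are detected, and let
\[
A_\chi=\frac1{|H|}\sum_{\sigma\in H}\chi(\sigma)\varphi(\sigma) \qquad (\chi \in \Xcal).
\]
Since $\varphi$ has mean zero, we have $\Pi_{\ker\chi}\varphi(\sigma)=\chi(\sigma)A_\chi$. By \eqref{eq:kernel} both $I+A_\chi$ and $I-A_\chi$ are singular, so the Hermitian matrix $A_\chi$ has the eigenvalues $1$ and $-1$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
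2|\Xcal|\le\sum_{\chi\in\Xcal}\tr(A_\chi^2)\le\|\varphi\|^2\le e(e-1),
\end{equation}
as required.
\end{proof}

\begin{theorem}\label{thm:quadratic}
A convex set in $\R^n$ without rational points has points over at most $\binom{n+1}2$ quadratic fields. A rational semidefinite program with blocks of sizes $m_1,\ldots,m_l$ and without rational solutions has solutions over at most $\sum_i\binom{m_i}2$ quadratic fields.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:points} we have $W(G)=0$, and every such field contained in $L$ corresponds to a subgroup $J$ of index two with $W(J)\neq0$. Apply Lemma~\ref{lem:descent} with $H=G$, and apply Proposition~\ref{prop:index2} to each pair.
\end{proof}

\subsection{Information from the case of equality}

If the first bound in Theorem~\ref{thm:quadratic} is attained, then \eqref{eq:bessel} holds with equality throughout. This is enough to determine the structure of the fields.

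\begin{theorem}\label{thm:equality}
Let $n \geq 1$ and let $\mathcal K$ be a set of $\binom{n+1}2$ real quadratic fields. The following are equivalent:
\begin{itemize}
\item[(i)] some convex set in $\R^n$ without rational points has a point over every field in $\mathcal K$;
\item[(ii)] there are positive integers $d_0,\ldots,d_n$ with $\mathcal K=\{\Q(\sqrt{d_id_j}) : 0\le i<j\le n\}$.
\end{itemize}
In particular, taking distinct primes for the $d_i$ shows that the bound $\binom{n+1}2$ is sharp.
\end{theorem}

\begin{proof}
Assume (ii), and consider
\begin{equation}\label{eq:example}
\Big\{x\in\R^{n+1} : \sum_{i=0}^n x_i=1,\ \sum_{i=0}^n a_ix_i=0\Big\}
\end{equation}
with $a_i=\sqrt{d_i}$. By dropping $x_0$ we view this as a convex set in $\R^n$. No $d_id_j$ with $i \neq j$ is a square, so the $a_i$ are linearly independent over $\Q$ and there is no rational point. The point supported on $\{i,j\}$ has $x_i=1/(1-a_i/a_j)$ and $x_j=1-x_i$, and so it is a point over $\Q(\sqrt{d_id_j})$.

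Now assume (i), and take $L$ containing all fields in $\mathcal K$. Let $\Xcal$ be the corresponding set of characters of $G$. The sizes of the $G$-pairs from Lemma~\ref{lem:descent} sum to at most $N=n+1$ and satisfy $\sum\binom e2\ge\binom N2$. Hence there is a single pair, and its size is $N$. This means that $V=L^N$ and $R_G=0$, so $\tilde R=R$. Equality in \eqref{eq:bessel} gives
\begin{equation}\label{eq:expansion}
NP_\sigma=I+\sum_{\chi\in\Xcal}\chi(\sigma)A_\chi,
\end{equation}
and it shows that each $A_\chi$ has rank two, with nonzero eigenvalues $1$ and $-1$. So $E_\chi=A_\chi^2$ is the orthogonal projection onto a plane $Z_\chi$. We will show that these planes are the coordinate planes of an orthonormal basis.

Call a subspace of $\C^N$ \emph{rational} if it equals $UZ_\C$ for a $G$-invariant $Z \subseteq L^N$. Intersections of rational subspaces are rational. Let $J=\ker\chi$ and $\sigma\notin J$. By \eqref{eq:kernel}, the two eigenlines of $A_\chi$ in $Z_\chi$ are $U(R_J)_\C$ and $U(\sigma R_J)_\C$. These lines are not rational, and their sum $Z_\chi$ is rational. The plane $R_J+\sigma R_J$ is not contained in $R$ because $R_G=0$, so it meets $R$ in the line $R_J$, whose stabilizer is $J$. Hence $Z_\chi$ determines $\chi$, and the planes are distinct.

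The matrix $P_\sigma$ annihilates the eigenline of $A_\chi$ for the eigenvalue $-\chi(\sigma)$. Therefore $P_\sigma A_\chi=\chi(\sigma)P_\sigma E_\chi$ for all $\sigma \in G$. Substituting \eqref{eq:expansion} and comparing the coefficients of a character $\alpha\in\Xcal \setminus \{\chi\}$, we get
\begin{equation}\label{eq:relation}
A_\alpha A_\chi=\begin{cases}A_{\alpha\chi}E_\chi&\text{if }\alpha\chi\in\Xcal,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Suppose $Z_\alpha$ and $Z_\chi$ are distinct and not orthogonal. Then $A_\alpha A_\chi\ne0$, so $\beta=\alpha\chi$ lies in $\Xcal$. By \eqref{eq:relation} the range of $A_\alpha A_\chi$ lies in the distinct planes $Z_\alpha$ and $Z_\beta$, and so
\begin{equation}\label{eq:line}
A_\alpha Z_\chi=Z_\alpha\cap Z_\beta \quad\text{is a line}.
\end{equation}
It follows that $E_\alpha E_\chi$ has rank one. It also follows that $Z_\alpha$ and $Z_\beta$ are not orthogonal, and \eqref{eq:line} for these two planes shows that $Z_\alpha\cap Z_\chi$ is a line. We can thus write $E_\alpha=xx^*+yy^*$ and $E_\chi=xx^*+zz^*$, where $x,y,z$ are unit vectors and $y,z$ are orthogonal to $x$. Since $E_\alpha E_\chi=xx^*+(y^*z)\,yz^*$ has rank one, we get $y^*z=0$. So $E_\alpha$ and $E_\chi$ commute.

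Projections onto orthogonal planes commute as well, so there is an orthonormal basis $b_0,\ldots,b_n$ in which all $E_\chi$ are diagonal. As there are $\binom N2$ distinct planes, every coordinate plane occurs. Let $\chi_{ij}$ be the character whose plane is spanned by $b_i$ and $b_j$.

For distinct $i,j,k$, apply \eqref{eq:line} with $\alpha=\chi_{ij}$ and $\chi=\chi_{jk}$. It shows that $A_\alpha b_j$ spans $Z_\alpha\cap Z_\beta$, which is either $\C b_i$ or $\C b_j$. The line $\C b_j=Z_\alpha\cap Z_\chi$ is rational, so it is not an eigenline of $A_\alpha$. Hence $b_i\in Z_\beta$, and exchanging $\alpha$ and $\chi$ gives $b_k\in Z_\beta$. This proves $\chi_{ij}\chi_{jk}=\chi_{ik}$. We obtain (ii) by taking $d_0=1$ and choosing $d_i$ such that $\Q(\sqrt{d_i})$ is the field of $\chi_{0i}$.
\end{proof}

\subsection{Extension to higher degrees}

In higher degree a field can be assembled from several subfields, each chosen independently. The next theorem shows that this is the only way to increase the order of growth. We use the following theorem of Besicovitch \cite{Bes}: if $p_1,\ldots,p_r$ are distinct primes and $q_1,\ldots,q_r$ are positive integers, then the real monomials $\prod_i p_i^{\nu_i/q_i}$ with $0\le\nu_i<q_i$ are linearly independent over $\Q$.

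\begin{theorem}\label{thm:degreeD}
Let $D\ge2$ and $k=\Omega(D)$. There is a constant $c_D$ such that, in settings \textup{(C)} and \textup{(S)}, the set $S$ has at most $c_Dw^k$ minimal fields of degree $D$. In particular, a convex set in $\R^n$ has at most $c_Dn^{2k}$ of them. For every $n\ge k$ there is a convex set in $\R^n$ with at least
\[
\binom{\lfloor n/k\rfloor+1}{2}^{k}
\]
minimal fields of degree $D$.
\end{theorem}

\begin{proof}
Let $b$ be the largest number of subgroups of a group of order at most $D!$. We claim that every $H\le G$ has a list $\Lcal(H)$ of at most $bDw$ proper subgroups with the following property: each $J\le H$ with $[H:J]\le D$ and $W(J)\ne W(H)$ lies in a member of $\Lcal(H)$.

For a pair of size $e\ge2$ from Lemma~\ref{lem:descent}, decompose $\varphi=\sum_\rho\varphi_\rho$ into isotypic components, where $\rho$ runs over the irreducible complex representations of $H$. Call $\rho$ \emph{heavy} for the pair if
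\[
\|\varphi_\rho\|^2\ge\frac{e}{D(e-1)}.
\]
By Lemma~\ref{lem:phi}, the trivial representation is not heavy, and at most $D(e-1)^2$ representations are. Over all pairs this gives at most $Dw$ heavy representations. Let $\Lcal(H)$ consist of the proper subgroups of $H$ that contain $\ker\rho$ for some heavy $\rho$ with $[H:\ker\rho]\le D!$.

A subgroup $J$ as in the claim is detected by one of the pairs, and for this pair
\[
\sum_\rho\|\Pi_J\varphi_\rho\|^2=\|\Pi_J\varphi\|^2\ge\frac e{e-1}.
\]
Only representations with a nonzero $J$-fixed vector contribute to the sum. By Frobenius reciprocity these are the constituents of the permutation representation on $H/J$. There are at most $D$ of them, so one of them, say $\rho$, is heavy. Its kernel contains the kernel of the action on $H/J$, and therefore has index at most $D!$. The subgroup $J\ker\rho$ is proper, because it fixes a nonzero vector in a nontrivial irreducible representation. It belongs to $\Lcal(H)$, which proves the claim.

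Let $K\subseteq L$ be minimal of degree $D$ and let $J=\Gal(L/K)$. By Lemma~\ref{lem:points} we have $W(J)\ne0$, and $W(H)=0$ whenever $H$ properly contains $J$. The claim gives a chain $G=H_0>H_1>\cdots>H_s=J$ with $H_{i+1}\in\Lcal(H_i)$. The indices in this chain multiply to $D$, so $s\le k$. There are at most $k(bDw)^k$ such chains, and the upper bound follows.

For the lower bound, write $D=q_1\cdots q_k$ as a product of primes and let $r=\lfloor n/k\rfloor$. Choose distinct primes $p_{s,i}$ for $1\le s\le k$ and $0\le i\le r$, and set $a_{s,i}=p_{s,i}^{1/q_s}$. Let $S_s\subseteq\R^r$ be defined as in \eqref{eq:example} by the numbers $a_{s,0},\ldots,a_{s,r}$, and let $S=S_1\times\cdots\times S_k\times\{0\}\subseteq\R^n$.

For each $s$ choose two indices $i_s<j_s$, and let $K$ be generated by the $k$ quotients $a_{s,i_s}/a_{s,j_s}$. As before, $S$ has a point over $K$. The field $K$ is spanned by monomials, and by Besicovitch's theorem it has degree $D$ and determines the chosen indices. Let $x$ be any point of $S_s$ over $K$. The space $a_{s,i_s}K=a_{s,j_s}K$ and the spaces $a_{s,h}K$ with $h\ne i_s,j_s$ are spanned by pairwise disjoint sets of monomials. So the equation $\sum_h a_{s,h}x_h=0$ forces $x_h=0$ for $h\ne i_s,j_s$, and then $x_{j_s}/x_{i_s}=-a_{s,i_s}/a_{s,j_s}$. Thus the coordinates of any point of $S$ over $K$ generate $K$, and $K$ is minimal.
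\end{proof}

The constant $c_D$ from this proof grows quickly. We now give a second bound, which is polynomial in $D$ when the dimension is fixed. Its proof uses random subproducts in the manner of Erd\H{o}s and R\'enyi \cite{ER}.

\begin{theorem}\label{thm:uniform}
In settings \textup{(C)} and \textup{(S)}, the set $S$ has finitely many minimal fields. For every positive integer $t$ with $2^t\ge2w$,
\[
\sum_{K\ \mathrm{minimal}}[K:\Q]^{-t}\le2.
\]
In particular, a convex set in $\R^n$ with $n \geq 1$ has at most $2D^{2+2\log_2n}$ minimal fields of degree at most $D$.
\end{theorem}

\begin{proof}
We prove finiteness for convex sets by induction on the dimension, starting with the empty set. We may replace $S$ by the convex hull of its algebraic points, and assume it is nonempty. Its complex affine hull $A$ then has a smallest field of definition $K_0$, which is a real number field. By density $S$ has a point over $K_0$, so no minimal field properly contains $K_0$. If a minimal field $K$ does not contain $K_0$, then $\sigma A\ne A$ for some $\sigma\in\Gal(\overline\Q/K)$. Every point of $S$ over $K$ lies in $\sigma A$, so $K$ is minimal for the convex set $S\cap\sigma A$, which has smaller dimension. Since $A$ has finitely many conjugates, finiteness follows.

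Now take $L$ containing all minimal fields. Let $H\le G$, let $h_1,\ldots,h_t$ be independent uniformly random elements of $H$, and let $J$ be the subgroup they generate. For an $H$-pair of size $e \geq 2$, define $\varphi_0=\varphi$ and $\varphi_i=(\varphi_{i-1}+h_i\cdot\varphi_{i-1})/2$. Each $\varphi_{i-1}$ has mean zero, so the average of $h_i\cdot\varphi_{i-1}$ over $h_i$ vanishes. This gives $\mathbb E\|\varphi_i\|^2=\frac12\mathbb E\|\varphi_{i-1}\|^2$. Since $\Pi_J\varphi=\Pi_J\varphi_t$, we get
\[
\mathbb E\|\Pi_J\varphi\|^2\le2^{-t}e(e-1).
\]
By Lemma~\ref{lem:phi} and Markov's inequality, the pair detects $J$ with probability at most $2^{-t}(e-1)^2$. By Lemma~\ref{lem:descent}, we therefore have $W(J)=W(H)$ with probability at least $1-2^{-t}w\ge1/2$.

For a minimal field $K$ write $W_K=W(\Gal(L/K))$. If $W_K=W_{K'}$, then this nonzero space is invariant under $\Gal(L/(K\cap K'))$, and Lemma~\ref{lem:points} and minimality give $K=K'$. Choose $h_1,\ldots,h_t$ independently and uniformly from $G$. The events $W(\langle h_1,\ldots,h_t\rangle)=W_K$ are then disjoint for distinct minimal fields $K$. By conditioning on all $h_i$ lying in $\Gal(L/K)$, we see that the event for $K$ has probability at least $\frac12[K:\Q]^{-t}$. This proves the inequality. For the last statement take $t=\lceil\log_2(2n^2)\rceil$.
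\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Kernel detection and packing bounds}

In \cite{DLM}, a basis for the kernel of a block is listed as the columns of a matrix, and the LLL algorithm is used to search for relations over $\Q(\sqrt\ell)$ among its rows. Only a few values of $\ell$ can give anything beyond the rational relations.

\begin{corollary}
Let $M$ be a complex matrix with $m$ rows. There are at most $\binom m2$ quadratic fields, real or imaginary, over which the linear relations among the rows of $M$ are not spanned by the rational relations. In particular, $m$ complex numbers that are linearly independent over $\Q$ are linearly dependent over at most $\binom m2$ quadratic fields.
\end{corollary}

\begin{proof}
We may assume $M\ne0$. Let $R=\{x\in L^m : x^{\sf T}M=0\}$. For $J=\Gal(L/K)$, the space $R_J$ is spanned by the relations over $K$. Apply Proposition~\ref{prop:index2} to the $G$-pair $(R,L^m)$, whose size is at most $m$.
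\end{proof}

Setting (C) applies to packing bounds before any sum-of-squares relaxation is chosen. For instance, a solution of the degree $d$ bound of Bachoc and Vallentin for codes in spherical caps \cite{BV}, in the formulation of \cite{DLM}, consists of symmetric matrices of sizes $1,\ldots,d+1$. The solutions that prove a given bound form a convex set in a space of dimension $\binom{d+3}3$. If none of them is rational, then only $O(d^6)$ quadratic fields contain one, whatever the dimension of the sphere, the cap, and the minimal angle.

\subsection{Programs with large blocks}

The set \eqref{eq:example} is given by an irrational equation, so one might hope that for rational semidefinite programs the number of quadratic fields is linear in the total matrix size. This is not the case.

\begin{proposition}
For each $k\ge2$ there is a rational semidefinite program with $k^2$ blocks of size $2k-2$ that has no rational solution and has solutions over $\binom k2^2$ different quadratic fields. This is more than one eighth of the bound in Theorem~\ref{thm:quadratic}.
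\end{proposition}

\begin{proof}
Let $p_1,\ldots,p_k,q_1,\ldots,q_k$ be distinct primes, and let $L$ be generated by their square roots. For $1\le i,j\le k$, index the rows of a block $X_{ij}$ by the squarefree integers
\[
p_ip_{i'}q_j\quad(i'\ne i)\qquad\text{and}\qquad q_{j'}\quad(j'\ne j),
\]
and let $a_{ij}$ be the vector of their square roots. Write
\[
\lambda(X)=\sum_{i,j}\sqrt{p_iq_j}\;a_{ij}^{\sf T}X_{ij}a_{ij}=\sum_{d\text{ squarefree}}\sqrt d\,\lambda_d(X),
\]
where the $\lambda_d$ are rational linear forms. The constraints of the program are $\tr X=1$ and $\lambda_d(X)=0$ for all $d$. By the independence of characters, the latter constraints are equivalent to $\lambda^\sigma(X)=0$ for all $\sigma\in G$, where $\sigma$ is applied to the coefficients of $\lambda$ only.

A solution has $\lambda(X)=0$, and hence $X_{ij}a_{ij}=0$ for all $i,j$. The entries of $a_{ij}$ are linearly independent over $\Q$, so a rational solution would be zero, contradicting $\tr X=1$.

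Let $i\ne i'$ and $j\ne j'$, and put $r=p_iq_j$, $r'=p_{i'}q_{j'}$, and $K=\Q(\sqrt{rr'})$. The indices $d=p_ip_{i'}q_j$ and $d'=q_{j'}$ of the block $X_{ij}$ have product $rr'$. Let $v$ have the entries $1/\sqrt d$ and $-1/\sqrt{d'}$ at these indices and zeros elsewhere, and define $v'$ in the same way for the block $X_{i'j'}$. Set
\[
X_{ij}=vv^{\sf T},\qquad X_{i'j'}=\sqrt{r/r'}\;v'v'^{\sf T},
\]
and let the other blocks be zero. This matrix is positive semidefinite and has entries in $K$. If $\sigma$ fixes $K$, then $v^{\sf T}\sigma a_{ij}$ and $v'^{\sf T}\sigma a_{i'j'}$ both vanish. Otherwise both have square $4$, and
\[
\lambda^\sigma(X)=4\sqrt r\,\Big(\frac{\sigma\sqrt r}{\sqrt r}+\frac{\sigma\sqrt{r'}}{\sqrt{r'}}\Big)=0.
\]
So $X/\tr X$ is a solution over $K$. This gives $\binom k2^2$ fields, while the bound in Theorem~\ref{thm:quadratic} is $k^2(k-1)(2k-3)<8\binom k2^2$.
\end{proof}

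\subsection{The complexity of choosing the field}

A \emph{monotone circuit} is a Boolean circuit built from AND and OR gates with two inputs each. We say that a set $T$ of inputs \emph{satisfies} the circuit if the output is true when exactly the inputs in $T$ are true. Let $p_i$ denote the $i$th prime.

\begin{proposition}\label{prop:circuit}
Given a monotone circuit $\Gamma$ and an integer $q\ge2$, one can construct, in time polynomial in $q$ and the size of $\Gamma$, a rational semidefinite program with blocks of size at most two that has a solution over a field $K \subseteq \R$ if and only if $\{i : p_i^{1/q}\in K\}$ satisfies $\Gamma$.
\end{proposition}

\begin{proof}
For each input $i$ take variables $z_{i,0},\ldots,z_{i,q-1}$, extend them to all integer indices by $z_{i,j+q}=p_iz_{i,j}$, and require
\[
\begin{pmatrix}z_{i,j-1}&z_{i,j}\\ z_{i,j}&z_{i,j+1}\end{pmatrix}\succeq0\qquad(0\le j<q).
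\]
These conditions then hold for all integers $j$. If one term of the sequence vanishes, then so do its neighbors, and hence all terms. Otherwise the terms are positive, and the ratios $z_{i,j+1}/z_{i,j}$ are nondecreasing and periodic, and hence constant. The solutions are therefore exactly $z_{i,j}=p_i^{j/q}y_i$ with $y_i=z_{i,0}\ge0$.

For each gate $g$ with incoming nodes $a$ and $b$, take a variable $y_g\ge0$. Require $y_g\le y_a$ and $y_g\le y_b$ for an AND gate, and $y_g\le y_a+y_b$ for an OR gate. Require the variable of the output node to be $1$. With slack variables this is a program as in setting (S).

Given a solution over $K$, let $T=\{i : y_i\ne0\}$. Then $p_i^{1/q}=z_{i,1}/z_{i,0}\in K$ for $i\in T$. By induction every node with a positive variable is true under $T$, so $T$ and all its supersets satisfy $\Gamma$. Conversely, if $T$ satisfies $\Gamma$, then taking the truth values $0$ and $1$ for the variables $y$ gives a solution over $K_T=\Q(p_i^{1/q} : i\in T)$.
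\end{proof}

For example, take $q=2$ and let $\Gamma$ be the OR of $r$ inputs. The minimal fields are the $r$ fields $\Q(\sqrt{p_i})$. A solution in the relative interior of the feasible set has $y_i>0$ for all $i$, and so needs a field of degree at least $2^r$. Rounding in the relative interior, as in \cite{DLM,CLL}, can thus require a field of exponentially larger degree than necessary.

By an \emph{exact solution} we mean the list of all coefficients of the minimal polynomial of a real algebraic number $\theta$, an isolating interval for $\theta$, and a solution whose entries are written as rational polynomials in $\theta$ of degree less than $[\Q(\theta):\Q]$. Its size is the total bit length, which is at least $[\Q(\theta):\Q]$.

We use the following theorem of Eickmeyer, Grohe, and Gr\"uber \cite{EGG}. Unless $\mathsf{FPT}=\mathsf{W[P]}$, there is no constant $c$, computable function $f$, and algorithm with running time $f(k)s^{O(1)}$ that, given $k$ and a monotone circuit of size $s$ having a satisfying set of size at most $k$, finds a satisfying set of size at most $ck$. The idea of using this problem to show that short proofs are hard to find is due to Alekhnovich and Razborov \cite{AR}, who applied it to resolution.

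\begin{theorem}\label{thm:hard}
Suppose an algorithm finds an exact solution of every feasible rational semidefinite program with blocks of size at most two, in time polynomial in the size of the program and the size of its smallest exact solution. Then $\mathsf{FPT}=\mathsf{W[P]}$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a monotone circuit of size $s\ge2$ having a satisfying set $T$ with $|T|\le k$. Put $q=\lceil s^{1/k}\rceil$ and $Q=q^k$, so that $2\le q\le s$ and $s\le Q\le2^ks$. The program from Proposition~\ref{prop:circuit} has size $s^{O(1)}$.

We first show that it has an exact solution of size $Q^{O(1)}$. By Besicovitch's theorem, $K_T$ has a basis of $D=q^{|T|}\le Q$ monomials. The number $\theta=\sum_{i\in T}p_i^{1/q}$ generates $K_T$, since every other embedding of $K_T$ in $\C$ maps $\theta$ to a number with smaller real part. For $j\le D$, the coordinates of $\theta^j$ in the monomial basis are nonnegative integers bounded by $\theta^j$, and so they have $O(D\log s)$ bits. By Cramer's rule, the minimal polynomial of $\theta$ and the expressions of the monomials as polynomials in $\theta$ have size $Q^{O(1)}$. By the standard root separation bound, so does an isolating interval. The solution over $K_T$ from Proposition~\ref{prop:circuit} therefore has size $Q^{O(1)}$.

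It follows that the algorithm stops within $Q^c$ steps for some constant $c$, and so it returns a solution over a field $K$ of degree at most $Q^c$. From this solution we read off the satisfying set $T'=\{i : y_i\ne0\}$. Since $K_{T'}\subseteq K$, we have $q^{|T'|}\le q^{ck}$. We have thus found a satisfying set of size at most $ck$ in time $(2^ks)^{O(1)}$.
\end{proof}

For these programs the whole difficulty lies in the choice of the field. Once $K$ is given, one can test whether $p_i^{1/q}\in K$ in polynomial time by factoring $x^q-p_i$ over $K$ \cite{Len}, and then write down a solution over $K$ if there is one. The reduction needs fields of growing degree. We do not know whether a short solution over an unknown quadratic field allows an exact solution to be found in polynomial time. Theorem~\ref{thm:quadratic} shows that there are few such fields when there is no rational solution, but its proof does not give an efficient way to list them.

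\begin{thebibliography}{10}

\bibitem{AR}
Michael Alekhnovich and Alexander~A. Razborov.
\newblock Resolution is not automatizable unless {W[P]} is tractable.
\newblock {\em SIAM J. Comput.}, 38(4):1347--1363, 2008.

\bibitem{BV}
Christine Bachoc and Frank Vallentin.
\newblock Semidefinite programming, multivariate orthogonal polynomials, and codes in spherical caps.
\newblock {\em European J. Combin.}, 30(3):625--637, 2009.

\bibitem{Bar}
Franck Barthe.
\newblock On a reverse form of the {B}rascamp--{L}ieb inequality.
\newblock {\em Invent. Math.}, 134(2):335--361, 1998.

\bibitem{Bes}
Abram~S. Besicovitch.
\newblock On the linear independence of fractional powers of integers.
\newblock {\em J. London Math. Soc.}, 15:3--6, 1940.

\bibitem{CLL}
Henry Cohn, David de~Laat, and Nando Leijenhorst.
\newblock Optimality of spherical codes via exact semidefinite programming bounds.
\newblock Preprint, arXiv:2403.16874.

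\bibitem{DLM}
Maria Dostert, David de~Laat, and Philippe Moustrou.
\newblock Exact semidefinite programming bounds for packing problems.
\newblock {\em SIAM J. Optim.}, 31(2):1433--1458, 2021. arXiv:2001.00256.

\bibitem{DSW}
Zeev Dvir, Shubhangi Saraf, and Avi Wigderson.
\newblock Breaking the quadratic barrier for 3-{LCC}'s over the reals.
\newblock In {\em Proceedings of the 46th ACM Symposium on Theory of Computing}, 2014.

\bibitem{EGG}
Kord Eickmeyer, Martin Grohe, and Magdalena Gr\"uber.
\newblock Approximation of natural {W[P]}-complete minimisation problems is hard.
\newblock In {\em Proceedings of the 23rd IEEE Conference on Computational Complexity}, 2008.

\bibitem{ER}
Paul Erd\H{o}s and Alfr\'ed R\'enyi.
\newblock Probabilistic methods in group theory.
\newblock {\em J. Analyse Math.}, 14:127--138, 1965.

\bibitem{For}
J\"urgen Forster.
\newblock A linear lower bound on the unbounded error probabilistic communication complexity.
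\newblock {\em J. Comput. System Sci.}, 65(4):612--625, 2002.

\bibitem{KNZ}
Vladimir Kolmogorov, Simone Naldi, and Jeferson Zapata.
\newblock Certifying solutions of degenerate semidefinite programs.
\newblock {\em SIAM J. Optim.}, 2025. arXiv:2405.13625.

\bibitem{KL}
Matthew~E. Kroeker and Ben Lund.
\newblock Ordinary lines, point degrees, and matroid density.
\newblock Preprint, arXiv:2610.21415.

\bibitem{Len}
Arjen~K. Lenstra.
\newblock Factoring polynomials over algebraic number fields.
\newblock In {\em Computer Algebra (EUROCAL '83)}, volume 162 of {\em Lecture Notes in Comput. Sci.} Springer, 1983.

\bibitem{MC}
David Monniaux and Pierre Corbineau.
\newblock On the generation of {P}ositivstellensatz witnesses in degenerate cases.
\newblock In {\em Interactive Theorem Proving}. Springer, 2011. arXiv:1105.4421.

\bibitem{NRS}
Jiawang Nie, Kristian Ranestad, and Bernd Sturmfels.
\newblock The algebraic degree of semidefinite programming.
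\newblock {\em Math. Program.}, 122(2):379--405, 2010.

\bibitem{SZ}
Mohab Safey El~Din and Lihong Zhi.
\newblock Computing rational points in convex semialgebraic sets and sum of squares decompositions.
\newblock {\em SIAM J. Optim.}, 20(6):2876--2889, 2010. arXiv:0910.2973.

\bibitem{Sch}
Claus Scheiderer.
\newblock Sums of squares of polynomials with rational coefficients.
\newblock {\em J. Eur. Math. Soc.}, 18(7):1495--1513, 2016.

\end{thebibliography}

\end{document}
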